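\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}
\title{Minimax Estimation of Locally Stationary Varying-Coefficient Additive Models without Smoothness in Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The varying-coefficient additive model describes a locally stationary time series of length $T$ through the regression function $\alpha_0(u)+\sum_{k=1}^p\alpha_k(u)\beta_k(x_k)$. Its existing theory requires all component functions to be smooth. We propose a three-step estimator, built on determinants of lagged observations, that needs no smoothness in time. Suppose that the $\beta_k$ have smoothness $r_k\ge1$, that the $\alpha_k$ are bounded, and that $\alpha_1,\dots,\alpha_p$ do not average out over $\log^4T$ consecutive observations. Then $\beta_k$ is estimated, up to scale, with squared $L_2$ error $T^{-2r_k/(2r_k+1)}$. If $\alpha_k$ has smoothness $d_k>0$, the rates for $\alpha_k$ and for $\beta_k$ itself are $T^{-2d_k/(2d_k+1)}$ and $T^{-2r_k/(2r_k+1)}+T^{-2d_k}$, however irregular the other coefficients are. All three rates are minimax. When the law of the covariates is only $\gamma$-H\"older in time, the further term $T^{-2\gamma r/(r+1)}$ with $r=\min_kr_k$ appears, and for an unrestricted trend it is optimal up to logarithms. Consistent model identification follows.
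\end{abstract}
\end{frontmatter}

\section{Introduction}

A time series observed over a long period seldom keeps a fixed distribution. Following Priestley \cite{priestley}, Dahlhaus \cite{dahlhaus} developed locally stationary processes to describe gradual change. Vogt \cite{vogt} studied kernel regression and smooth backfitting for such processes, and Ding and Zhou \cite{dingzhou} obtained sieve estimators and simultaneous confidence regions. In both regression papers the regression function changes smoothly with time.

The varying-coefficient additive model of Zhang and Wang \cite{zhangwang} lets covariate effects evolve while involving only univariate functions. Hu, Huang and You \cite{hhy} adapted it to locally stationary series in the form
\begin{equation}\label{model}
Y_t=\alpha_0(t/T)+\sum_{k=1}^p\alpha_k(t/T)\beta_k(X_t^{(k)})+e_t,\qquad t=1,\dots,T,
\end{equation}
where $X_t\in[0,1]^p$, $p$ is fixed, and the triangular array index is suppressed. Writing $\|\cdot\|$ for the norm of $L_2[0,1]$, we normalize by $\|\alpha_k\|=1$ and $\int_0^1\beta_k=0$ for $k\ge1$. This determines each pair $(\alpha_k,\beta_k)$ up to a common sign. The convention $\beta_k(0)=0$ of \cite{hhy} is treated in Remark \ref{pinned}. We call $\theta_k=\beta_k/\|\beta_k\|$ the \emph{shape} of $\beta_k$.

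Theorems 1 and 2 of \cite{hhy} assume that all $2p+1$ functions are at least Lipschitz. They bound the squared errors for $\alpha_k$ and $\beta_k$ by
\begin{equation}\label{old}
O_p\Big(\frac{\rho_A^2}{N_T}+\rho_C^2+\frac{K_A\vee K_C}{T}\Big)
\quad\text{and}\quad
O_p\Big(\rho_A^2+\rho_C^2+\frac{K_A\vee K_C}{T}\Big).
\end{equation}
Here $\rho_A,\rho_C$ are the summed spline approximation errors of the additive and the varying-coefficient functions, $K_A,K_C$ are the largest knot numbers, and $N_T$ is a number of segments. One rough coefficient therefore spoils every bound. Later work added asymptotic normality \cite{hhy19} and, for longitudinal data, robust and local linear estimators \cite{hhy21,hhy20}, again for smooth coefficients. Rough coefficients have been studied in linear time-varying regression \cite{nishi}, where the $\beta_k$ are known.

In additive models with independent observations, one component can often be estimated as well as if the others were known \cite{hkm,vdgm,wahl}, provided the others have some regularity. Products with unrestricted time effects occur in characteristic-based factor models \cite{chl,crw}, but there a large cross-section is observed at each date. In \eqref{model} each date supplies a single observation and, without smoothness, $p+1$ new parameters.

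In this paper we show that local stationarity of the covariates can replace smoothness of the coefficients. Let $\beta_k$ have smoothness $r_k\ge1$, and let $\alpha_k$ have smoothness $d_k\ge0$, where $d_k=0$ means only boundedness. For $k\ge1$ we require that the averages of $\alpha_k$ over about $\log^4T$ observations do not vanish in mean square. Under the local stationarity condition of \cite{hhy}, we prove that the minimax squared $L_2$ rates are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Target & Minimax rate & Smoothness needed in time\\
\hline
$\theta_k$ & $T^{-2r_k/(2r_k+1)}$ & none\\
$\alpha_k$ & $T^{-2d_k/(2d_k+1)}$ & $d_k>0$ for this $k$ only\\
$\beta_k$ & $T^{-2r_k/(2r_k+1)}+T^{-2d_k}$ & $d_k>0$ for this $k$ only\\
\hline
\end{tabular}
\end{center}
The errors need only two moments, and the design densities need no smoothness. We also determine how much local stationarity is required. If the law of $X_t$ is $\gamma$-H\"older in rescaled time, the term $T^{-2\gamma r/(r+1)}$ with $r=\min_kr_k$ must be added, up to logarithms.

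Several ingredients are borrowed. Our initial estimator combines the segmentation of \cite{hhy} with regression followed by principal components, as in \cite{crw}. Undersmoothing all components and then resmoothing one is the device of \cite{hkm,wahl}. Eliminating incidental parameters through moment conditions is familiar from panel data \cite{chamberlain}. The expectation of a determinant with independent columns is classical, and such identities underlie the unbiased least squares estimators of \cite{dwh}. Our contribution is an estimating equation of this kind for \eqref{model}, its analysis along one dependent series, and the lower bounds.

Sections 2 and 3 describe the estimation and identification procedures, and Section 4 discusses their tuning. Section 5 states the asymptotic results. Assumptions and proofs are collected in the Appendix.

\section{Model Estimation}

The estimator has three steps.
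\begin{itemize}
\item Step I: Obtain crude estimators of the shapes from regressions on short segments.
\item Step II: Use them as instruments in an estimating equation that does not involve the unknown $\alpha_k$, and solve it in a large spline space.
\item Step III: Smooth each component at its own resolution.
\end{itemize}

A function carrying a subscript $k$ is regarded as a function on $[0,1]^p$ through the $k$th coordinate. For vectors of functions, $\langle h,g\rangle=\sum_k\int_0^1h_kg_k$ and $\|h\|^2=\langle h,h\rangle$. Let $\gamma\in(0,1]$ and $C_0$ be the constants in Assumptions (A1)--(A6); ordinary local stationarity is $\gamma=1$. Fix $r$ with $1\le r\le\min_kr_k$, and put
\[
L=\lceil\log^2T\rceil,\quad I=L^2,\quad \delta=(L/T)^\gamma,\quad K=\lceil\delta^{-1/(r+1)}\rceil,\quad \eta=\delta^{r/(r+1)}.
\]
The segments are $\mathcal I_n=\{(n-1)I+1,\dots,nI\}$ for $n\le N=\lfloor T/I\rfloor$. The constants $\epsilon,K_0,\Lambda$ are specified in Section 4.

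\medskip\noindent\textbf{Step I: Initial estimators of the shapes}

Let $\Psi(x)$ collect $1$ and $\sqrt2\cos(\pi lx_k)$ for $1\le l\le K_0$ and $1\le k\le p$. Regress $Y_t$ on $\Psi(X_t)$ over $\mathcal I_n$, and let $\hat g_{kn}$ be the fitted function of $x_k$. Set all fitted coefficients to zero if $I^{-1}\sum_{t\in\mathcal I_n}\Psi(X_t)\Psi(X_t)^\top$ has an eigenvalue below $1/(2C_0)$.

Let $v_k$ be a unit vector minimizing $\sum_n\dist^2(\hat g_{kn},\mathbb Rv_k)$, that is, a leading principal direction. Fix a finite $\epsilon/2$-net $\mathcal Z$ of the unit sphere in the span of the $K_0$ cosines. Let $z_k$ be a point of $\mathcal Z$ nearest to $v_k$. Write $z=(z_1,\dots,z_p)$ and $\mathbf z=(1,z_1,\dots,z_p)^\top$.

\medskip\noindent\textbf{Step II: Determinant estimating equations}

Let $\mathcal T=\{t:(p+1)L<t\le T\}$ and $t_j=t-(j+1)L$ for $j=0,\dots,p$. For $b=(b_1,\dots,b_p)$ put $b_0=1$. For $t\in\mathcal T$, let $G_t(b)$ be the square matrix with columns $(\mathbf zb_j)(X_{t_j})$, $j=0,\dots,p$. Define $D_t(b)=\det G_t(b)$, and let $W_{kt}(b)$ be this determinant with column $k$ replaced by $\mathbf z(X_t)Y_t$. For a function $h$ put
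\[
R_t(b,h)=\det\begin{pmatrix}
(\mathbf zb_0)(X_{t_0})&\cdots&(\mathbf zb_p)(X_{t_p})&\mathbf z(X_t)Y_t\\
(hb_0)(X_{t_0})&\cdots&(hb_p)(X_{t_p})&h(X_t)Y_t
\end{pmatrix}.
\]
The columns are nearly independent, and their covariates have nearly the same law. If each $b_j$ is a nonzero multiple of $\beta_j$, the expected last column is nearly a linear combination of the other expected columns. So $R_t$ is nearly centered, whatever the values $\alpha_j(t/T)$ are. By Cramer's rule, $W_{ks}(z)$ is a noisy measurement of a positive multiple of $\pm\alpha_k(s/T)$, and we use it as a weight.

Let $\mathcal P$ be the set of pairs $(s,t)\in\mathcal T^2$ that lie in a common segment and satisfy $s\ge t+(p+2)L$. For $h=(h_1,\dots,h_p)$ define
\begin{equation}\label{score}
S(b,h)=\frac1{TI}\sum_{(s,t)\in\mathcal P}\sum_{k=1}^pW_{ks}(z)R_t(b,h_k).
\end{equation}
This is linear in $h$ and in each $b_j$. Its derivative in $b$ is therefore
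\[
\partial S(b,h)[g]=\sum_{j=1}^pS\big((b_1,\dots,b_{j-1},g_j,b_{j+1},\dots,b_p),h\big).
\]
Let $\mathcal S$ be the space of splines of order $\lceil r\rceil+1$ on $K$ equal intervals, and let
\begin{align*}
V&=\{h\in\mathcal S^p:\langle h_k,1\rangle=\langle h_k,z_k\rangle=0\text{ for all }k\},\\
\mathcal C&=\{b\in z+V:\|b_k-z_k\|\le2\epsilon,\ \|b_k'\|\le\Lambda\text{ for all }k\}.
\end{align*}
The Newton map is $\mathcal N(b)=b+g$, where $g\in V$ solves
\[
S(b,h)+\partial S(b,h)[g]=0\qquad\text{for all }h\in V.
\]
Take $g=0$ if this system is singular. Starting at $z$, repeat $L$ times the operation of applying $\mathcal N$ and projecting in $L_2$ onto the convex set $\mathcal C$. Call the result $\check b$, and set $\hat b=\mathcal N(\check b)$.

\medskip\noindent\textbf{Step III: Estimators of the component functions}

Fix an integer $q\ge2$. Let $\mathcal U_q(M)$ be the space of piecewise polynomials of degree less than $q$ on $M$ equal intervals. We use $M=M_{k,C}$ for $\alpha_k$ and $M=M_{k,A}$ for $\beta_k$. For a sequence $(y_t)$ put
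\[
[y_t]_q=\sup\Big\{\frac1T\sum_{t\in\mathcal T}\varphi(t/T)y_t:\varphi\in\mathcal U_q(M_{k,C}),\ \|\varphi\|\le1\Big\}.
\]
Let $\hat a_k$ minimize $[W_{kt}(\hat b)-D_t(\hat b)a(t/T)]_q$ over $a\in\mathcal U_q(M_{k,C})$ with $\|a\|_\infty\le\Lambda$. Set
\[
\hat\alpha_0=\hat a_0,\qquad\hat\alpha_k=\hat a_k/\|\hat a_k\|\quad(k\ge1).
\]

To estimate the scale of $\beta_k$, split $\mathcal T$ into $\lfloor\sqrt T\rfloor$ consecutive runs $E_n$ whose sizes differ by at most one. Let $u_n$ be the average of $(W_{kt}(\hat b),D_t(\hat b))$ over $E_n$. Put $F(x,y)=\min(x^2/y^2,\Lambda^2)$ and $\hat w_k=\{\sum_n|E_n|F(u_n)/T\}^{1/2}$. With $\Pi_k$ the $L_2$ projection onto $\mathcal U_q(M_{k,A})$, set
\[
\hat\theta_k=\Pi_k\hat b_k/\|\Pi_k\hat b_k\|,\qquad\hat\beta_k=\hat w_k\Pi_k\hat b_k.
\]
Ratios with zero denominator are defined to be zero.

\section{Model Identification}

The $k$th product in \eqref{model} is a pure additive term if $\alpha_k$ is constant, and a pure varying-coefficient term if $\beta_k$ is linear. Our error bounds contain no approximation error from Step III for the other components, so thresholding suffices. Given $\lambda_T>0$, declare $\alpha_k$ constant if $\hat\alpha_k$ is within $L_2$ distance $\lambda_T$ of a constant function. Declare $\beta_k$ linear if $\hat\theta_k$ is within $\lambda_T$ of an affine function.

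\section{Implementation Issues}

The constants are chosen in the following order, and none depends on $T$. First $\epsilon\in(0,1/2]$ is taken small, depending only on $p$ and $C_0$. Next $K_0$ is taken large, depending also on $\epsilon$. Last, $\Lambda\ge2C_0^2$ is taken large, depending also on $K_0$ and $r$.

When $\gamma=1$ one can always take $r=1$, so Steps I and II need no smoothness index. The rate-optimal choices in Step III are
\begin{equation}\label{tuning}
M_{k,C}\asymp T^{1/(2d_k+1)},\qquad M_{k,A}\asymp T^{1/(2r_k+1)},
\end{equation}
with $q$ at least the smoothness of the target. The computation consists of linear algebra and convex programs. Our theory treats the class constants and the smoothness of the target as known, and we do not study data-driven tuning.

\section{Asymptotic Results}

In Proposition \ref{prop} and Theorems \ref{alpha} and \ref{beta}, the component functions may depend on $T$, and the bounds are uniform over all models satisfying the assumptions. The H\"older classes $\mathcal H(s)$ are defined in the Appendix.

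\subsection{Asymptotic results of the three-step estimators}

Write $\|a\|_T^2=T^{-1}\sum_{t\in\mathcal T}a^2(t/T)$. The approximation errors of the individual components are
\begin{align*}
\rho_{k,C}&=\inf\{\|\alpha_k-a\|+\|\alpha_k-a\|_T:a\in\mathcal U_q(M_{k,C}),\ \|a\|_\infty\le2C_0\},\\
\rho_{k,A}&=\|\beta_k-\Pi_k\beta_k\|_\infty.
\end{align*}
They are $O(M_{k,C}^{-d_k})$ and $O(M_{k,A}^{-r_k})$ for functions of smoothness $d_k\le q$ and $r_k\le q$.

The first result locates the shapes and fixes their signs.

\begin{proposition}\label{prop}
Under Assumptions (A1)--(A6), there are random signs $\iota_1,\dots,\iota_p$ such that $P(\max_k\|z_k-\iota_k\theta_k\|\le\epsilon)\to1$.
\end{proposition}

We use these signs below, with $\iota_0=1$.

\begin{thm}\label{alpha}
Under Assumptions (A1)--(A6), if $0\le k\le p$ and $M_{k,C}L/T\to0$, then
\[
\|\hat\alpha_k-\iota_k\alpha_k\|^2=O_p\Big(\rho_{k,C}^2+\frac{M_{k,C}}T+\eta^2\Big).
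\]
\end{thm}

\begin{thm}\label{beta}
Under Assumptions (A1)--(A6), for $1\le k\le p$,
\[
\|\hat\theta_k-\iota_k\theta_k\|^2=O_p\Big(\rho_{k,A}^2+\frac{M_{k,A}}T+\eta^2\Big).
\]
If moreover $\alpha_k\in\mathcal H(d_k)$ with $d_k>0$, then
\begin{align*}
\|\hat\beta_k-\iota_k\beta_k\|^2&=O_p\Big(\rho_{k,A}^2+\frac{M_{k,A}}T+\eta^2+T^{-2d_k}\Big),\\
|\hat\beta_k(0)-\iota_k\beta_k(0)|^2&=O_p\Big(\rho_{k,A}^2+M_{k,A}\Big(\frac LT+\eta^2\Big)+T^{-2d_k}\Big).
\end{align*}
\end{thm}

\begin{remark}
For $\gamma=1$ we have $\eta^2\le L/T$, so \eqref{tuning} gives the rates in the Introduction with no logarithmic loss. For example, let $r_k=2$ and let all coefficients be Lipschitz. The bound for $\beta_k$ in \eqref{old} is then $T^{-2/3}$ at best, while Theorem \ref{beta} gives $T^{-4/5}$. The latter rate persists if $d_k=2/5$ and the other coefficients have no smoothness.
\end{remark}

\begin{remark}\label{pinned}
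Under the convention of \cite{hhy}, the functions $\alpha_1,\dots,\alpha_p$ are unchanged and the additive functions are $\beta_k-\beta_k(0)$. The last bound of Theorem \ref{beta} covers this version. For $\gamma=1$ it costs at most a factor $L$ in the variance term, which we do not claim is necessary. The trend in that convention is $\alpha_0+\sum_k\beta_k(0)\alpha_k$, which mixes all components. This is why we center the $\beta_k$.
\end{remark}

\subsection{Minimax lower bounds}

Fix $\gamma\in(0,1]$, $d_0,\dots,d_p\ge0$ and $r_1,\dots,r_p>0$, and let $r_*=\min_kr_k$. Let $\mathcal M$ be the class of models that satisfy (A1)--(A6) and $\alpha_k\in\mathcal H(d_k)$ for all $k$. In this subsection $r_k<1$ is allowed. We call $\psi_T$ a \emph{lower rate} for a target $g$ if, for some $c>0$,
\[
\liminf_{T\to\infty}\ \inf_{\hat g}\ \sup_{\mathcal M}P\Big(\min_\pm\|\hat g\pm g\|^2\ge c\psi_T\Big)>0.
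\]

\begin{thm}\label{lower}
Let $C_0$ be sufficiently large, and assume $d_k>0$ when the target is $\alpha_k$ or $\beta_k$.
\begin{itemize}
\item[(i)] The three rates in the Introduction are lower rates for their targets.
\item[(ii)] If $d_0=0$, then $T^{-2\gamma r_*/(r_*+1)}$ is a lower rate for $\theta_k$, $\alpha_k$ and $\beta_k$, for every $k\ge1$.
\end{itemize}
\end{thm}

\begin{remark}
Let $r=r_*\ge1$. For $\gamma=1$ the upper and lower $L_2$ rates coincide. For $d_0=0$, $k\ge1$ and any $\gamma$, they coincide apart from the logarithm in $\eta$. In particular, with an unrestricted trend, the univariate rate for $\theta_k$ is attainable if
\[
\frac{\gamma r_*}{r_*+1}>\frac{r_k}{2r_k+1},
\]
and unattainable if the inequality is reversed. Part (ii) also shows that the Lipschitz condition in (A5) cannot be lowered in general. If $\gamma=1$ and $r_*<1$, no estimator attains the univariate rate for a shape with $r_k>r_*/(1-r_*)$.
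\end{remark}

\subsection{Asymptotic results of model identification}

\begin{thm}\label{ident}
Suppose that (A1)--(A6) hold, that $\alpha_k$ and $\beta_k$ do not depend on $T$, and that $\alpha_k$ is Riemann integrable. Let $M=M_{k,A}=M_{k,C}\to\infty$, $ML/T\to0$, $\lambda_T\to0$ and $(\sqrt{M/T}+\eta)/\lambda_T\to0$. With probability tending to one, the procedure of Section 3 decides correctly whether $\alpha_k$ is constant almost everywhere and whether $\beta_k$ is linear.
\end{thm}

\appendix
\section{Appendix}
\subsection{Assumption Sets}

Fix $C_0\ge2$. For $s>0$ and $\ell=\lceil s\rceil-1$, let $\mathcal H(s)$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\dots,\ell$ are bounded by $C_0$ and whose $\ell$th derivative is $(s-\ell)$-H\"older with constant $C_0$. Let $\mathcal H(0)$ consist of the measurable functions bounded by $C_0$. We write $\mathcal W$ for the quadratic Wasserstein distance, the infimum of $(E|X-X'|^2)^{1/2}$ over all couplings.

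\begin{itemize}
\item[(A1)] There are probability densities $f_1,\dots,f_T$ on $[0,1]^p$ such that, for all $s,t$,
\[
\mathcal W(\operatorname{law}(X_s),f_t)\le C_0\{(|s-t|+1)/T\}^\gamma.
\]
\item[(A2)] $C_0^{-1}\le f_t\le C_0$ for all $t$.
\item[(A3)] With $\mathcal F_t=\sigma(X_s,s\le t;\ e_s,s<t)$, we have $E(e_t|\mathcal F_t)=0$ and $E(e_t^2|\mathcal F_t)\le C_0$.
\item[(A4)] The strong mixing coefficient of $(X_t,e_t)$ at lag $n$ is at most $C_0e^{-n/C_0}$.
\item[(A5)] $\beta_k\in\mathcal H(r_k)$ with $r_k\ge1$, and $\|\beta_k\|\ge C_0^{-1}$, for $1\le k\le p$.
\item[(A6)] $\alpha_0,\dots,\alpha_p\in\mathcal H(0)$. For $k\ge1$, the averages $\bar\alpha_{kn}=I^{-1}\sum_{t\in\mathcal I_n}\alpha_k(t/T)$ satisfy $N^{-1}\sum_n\bar\alpha_{kn}^2\ge C_0^{-1}$.
\end{itemize}

\begin{remark}
Assumptions (A1) with $\gamma=1$, (A2) and (A4) follow from their counterparts in \cite{hhy}. Assumption (A3) is the form in which we read their conditional white noise condition. It holds for $e_t=\sigma(t/T,X_t)\varepsilon_t$ with bounded $\sigma$ and standardized $\varepsilon_t$ independent of $\mathcal F_t$.

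Assumption (A6) holds for large $T$ if the $\alpha_k$ are fixed Riemann integrable functions bounded by $C_0$, because the mean square then tends to $\|\alpha_k\|^2=1$. It also allows a sign change between any two segments. Some condition of this kind is necessary. If $\omega_t,\omega_t'$ are independent random signs and $Y_t=\omega_t\beta(X_t)+\omega_t'\tilde\beta(X_t)$, either summand can be the signal while the other is the error.
\end{remark}

\subsection{Proofs for Main Theorems}

Throughout, $T$ is large. The constants $C,c>0$ may depend on all fixed parameters, whereas $C_1,c_1>0$ depend only on $p$ and $C_0$. All may change from line to line. Write $P_tg=\int gf_t$. The definitions of $K$ and $\eta$ give
\begin{equation}\label{sizes}
K^{-r}\le\eta\le2/K,\qquad K/T\le K\delta\le2\eta,\qquad K^2/T\le4/L,
\end{equation}
and $K$ grows at least as a positive power of $T$.

We use the following standard spline facts \cite{deboor}. The B-splines $B_l$ of $\mathcal S$ are nonnegative, sum to one, and are each supported on boundedly many knot intervals. For $g=\sum c_lB_l$,
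\[
\|g\|^2\asymp K^{-1}\sum c_l^2,\qquad\|g\|_\infty\le CK^{1/2}\|g\|,\qquad\|g'\|\le CK\|g\|.
\]
A function with bounded H\"older norm of order $r$ has an approximant in $\mathcal S$ with uniform error $O(K^{-r})$ and bounded derivative.

We repeatedly use the identity
\begin{equation}\label{signs}
\sum_l\Var U_l=E_\xi\Var\Big(\sum_l\xi_lU_l\Big),
\end{equation}
where $E_\xi$ averages over all sign vectors $\xi$. Finally, let $\mathcal B$ be the set of functions $\ell+g$, where $\ell$ is absolutely continuous with $\|\ell\|\le2$ and $\|\ell'\|\le\Lambda$, and $g\in\mathcal S$ with $\|g\|\le K^{-1/2}$. Every $b\in\mathcal B$ satisfies $\|b\|_\infty\le C$ and $\|b'\|\le CK^{1/2}$.

\begin{lemma}\label{transport}
Let $\phi,\psi$ be absolutely continuous functions of one coordinate each. Both $|E(\phi\psi)(X_s)-P_t(\phi\psi)|$ and $|P_s(\phi\psi)-P_t(\phi\psi)|$ are at most
\[
C(\|\phi'\|\|\psi\|_\infty+\|\phi\|_\infty\|\psi'\|)\{(|s-t|+1)/T\}^\gamma.
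\]
\end{lemma}

\begin{proof}
Couple $X_s$ optimally with $X'\sim f_t$. Let $\phi^*$ be the uncentered Hardy--Littlewood maximal function of $\phi'$, so that $\|\phi^*\|\le C\|\phi'\|$. Then $|\phi(X_s)-\phi(X')|\le|X_s-X'|\phi^*(X')$, and likewise for $\psi$. The Cauchy--Schwarz inequality, (A1) and (A2) give the first bound. The second follows by comparing both terms with $E(\phi\psi)(X_s)$.
\end{proof}

A \emph{factor at time $t$} is a variable $u(X_t)+v(X_t)e_t$ with deterministic $|u|,|v|\le1$.

\begin{lemma}\label{mixing}
Fix an integer $\kappa$.
\begin{itemize}
\item[(i)] If $U_1,\dots,U_\kappa$ are factors at times at least $n\ge1$ apart, then $E\prod U_i^2\le C$ and $|E\prod U_i-\prod EU_i|\le Ce^{-n/(2C_0)}$.
\item[(ii)] Let $o_1,\dots,o_\kappa$ be integers at least $L$ apart. For $t$ in a set $\mathcal A$, let $H_t$ be a product of factors at the times $t+o_i$. Then
\[
\Var\sum_{t\in\mathcal A}H_t\le C|\mathcal A|\min\{1,\ L\max_tEH_t^2+T^{-2}\}.
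\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $U_\kappa=u(X_t)+v(X_t)e_t$ be the latest factor and $U$ the product of the others. By (A3), $E(U^2U_\kappa^2)\le(1+C_0)EU^2$ and $\Cov(U,U_\kappa)=\Cov(U,u(X_t))$. Davydov's inequality \cite{davydov} bounds the last covariance by $C(EU^2)^{1/2}\|u\|_\infty$ times the square root of the mixing coefficient. Both claims follow by induction.

(ii) Let $n=\min_{i,j}|s+o_i-t-o_j|$. Then $|\Cov(H_s,H_t)|\le Ce^{-\min(n,L)/(2C_0)}$. For $n\ge1$ this follows by applying (i) to $H_sH_t$, $H_s$ and $H_t$. For $n=0$ it follows from Cauchy--Schwarz. Given $t$ and $n$, there are at most $2\kappa^2$ values of $s$. Since $Te^{-L/(2C_0)}\le CT^{-2}$, summation gives the first bound. For the second, use $|\Cov(H_s,H_t)|\le\max_tEH_t^2$ when $n<L$.
\end{proof}

The next lemma lets us substitute estimated functions without splitting the sample.

\begin{lemma}\label{uniform}
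Let $\Xi(b)=\int\prod_{j=1}^\kappa b_j(x_j)\,\nu(dx)$, where $\kappa\le p$ and $\nu$ is a random finite signed measure with values in a Euclidean space. Suppose that $E|\Xi(b)|^2\le v^2$ for all deterministic $b$ with $\|b_j\|_\infty\le1$. Then $E\sup_{b\in\mathcal B^\kappa}|\Xi(b)|^2\le Cv^2$, with $C$ independent of the dimension.
\end{lemma}

\begin{proof}
An element $\ell+\sum c_lB_l$ of $\mathcal B$ has $|\ell(0)|\le C$ and $\sum c_l^2\le C$. Its value at $x$ is
\[
\ell(0)+\int_0^1\ell'(y)1(y<x)\,dy+E_\xi\Big[\Big(\sum_lc_l\xi_l\Big)\sum_l\xi_lB_l(x)\Big].
\]
So it has the form $\int c(\omega)\psi_\omega(x)\mu(d\omega)$. Here $\mu$ is a fixed measure of mass $3$, the $\psi_\omega$ are fixed functions bounded by one, and $\int c^2d\mu\le C$. By Fubini's theorem and Cauchy--Schwarz,
\[
\sup_{b\in\mathcal B^\kappa}|\Xi(b)|^2\le C\int|\Xi(\psi_{\omega_1},\dots,\psi_{\omega_\kappa})|^2\,d\mu^{\otimes\kappa}.
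\]
Now take expectations.
\end{proof}

\noindent\textbf{Proof for Proposition \ref{prop}.}
Let $\hat\Gamma_n$ and $\hat y_n$ be the averages of $\Psi(X_t)\Psi(X_t)^\top$ and $\Psi(X_t)Y_t$ over $\mathcal I_n$. Put
\[
\bar m_n=\bar\alpha_{0n}+\sum_k\bar\alpha_{kn}\beta_k,\qquad\Gamma_n=P_{nI}(\Psi\Psi^\top),\qquad y_n=P_{nI}(\Psi\bar m_n).
\]
By Lemmas \ref{transport} and \ref{mixing}, $E|\hat\Gamma_n-\Gamma_n|^2+E|\hat y_n-y_n|^2\to0$ uniformly in $n$. The eigenvalues of $\Gamma_n$ lie in $[C_0^{-1},C_0]$. Hence the fitted coefficient vector differs from $\Gamma_n^{-1}y_n$ by at most $C(|\hat\Gamma_n-\Gamma_n|+|\hat y_n-y_n|)$. This also holds when the fit is set to zero, since then $|\hat\Gamma_n-\Gamma_n|\ge1/(2C_0)$.

The function $\Psi^\top\Gamma_n^{-1}y_n$ is the $L_2(f_{nI})$ projection of $\bar m_n$. The cosine expansion of $\beta_k$ has tail norm at most $\|\beta_k'\|/(\pi K_0)$. So, by (A2), this projection is within $C_1/K_0$ of $\bar m_n$ in $L_2([0,1]^p)$. Centered functions of different coordinates are orthogonal in that space, and therefore
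\[
\varrho^2:=N^{-1}\sum_n\|\hat g_{kn}-\bar\alpha_{kn}\beta_k\|^2\le C_1K_0^{-2}+o_p(1).
\]
The minimizing property of $v_k$ gives $N^{-1}\sum_n\dist^2(\hat g_{kn},\mathbb Rv_k)\le\varrho^2$. By the triangle inequality,
\[
\Big(N^{-1}\sum_n\bar\alpha_{kn}^2\Big)^{1/2}\dist(\beta_k,\mathbb Rv_k)\le2\varrho.
\]
By (A5) and (A6), $\min_\pm\|v_k\pm\theta_k\|\le C_1/K_0+o_p(1)$. It remains to choose $K_0$ with $C_1/K_0\le\epsilon/4$. \qed

\medskip\noindent\textbf{Reduction to deterministic instruments.}
The set $\mathcal Z^p$ is finite and does not depend on $T$. By Proposition \ref{prop} and a union bound, it suffices to analyze Steps II and III for a deterministic $z\in\mathcal Z^p$. After changing the signs of the pairs $(\alpha_k,\beta_k)$, we may assume $\|z_k-\theta_k\|\le\epsilon$. Put
\[
w_k=\langle\beta_k,z_k\rangle\in[(2C_0)^{-1},C_0],\qquad b_k^0=\beta_k/w_k,\qquad a_k=w_k\alpha_k,
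\]
with $b_0^0=1$, $a_0=\alpha_0$ and $a_{kt}=a_k(t/T)$. The regression function is $m_t=\sum_{j=0}^pa_{jt}b_j^0$. The difference $b_k^0-z_k$ is orthogonal to $1$ and $z_k$, and its squared norm is $\langle\theta_k,z_k\rangle^{-2}-1\le2\epsilon^2$.

Let $\tilde z_k\in\mathcal S$ be a centered approximant of $z_k$. For $g\in\mathcal S^p$ define $g^\circ\in V$ by
\begin{equation}\label{circ}
g_k^\circ=g_k-\langle g_k,1\rangle-\frac{\langle g_k,z_k\rangle}{\langle\tilde z_k,z_k\rangle}\tilde z_k.
\end{equation}
Then $\|g-g^\circ\|_\infty\le C\|g\|_1$, where $\|\cdot\|_1$ is the $L_1$ norm. Taking for $g$ the approximant of $b^0-z$, we obtain $b^*=z+g^\circ$ with $\|b^*-b^0\|\le C\eta$ and bounded derivatives. We choose $\Lambda$ so large that $z$ and $b^*$ belong to $\mathcal C$.

Define $\bar D_t,\bar W_{kt},\bar R_t$ by replacing $Y_t$ with $m_t$ and integrating every matrix entry with respect to $P_t$. Define $\bar S$ from them as in \eqref{score}. With $\mathbf b=(1,b_1,\dots,b_p)^\top$, put
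\[
Q_t^b(h,g)=\det\begin{pmatrix}P_t(\mathbf z\mathbf b^\top)&P_t(\mathbf zg)\\P_t(h\mathbf b^\top)&P_t(hg)\end{pmatrix},\qquad\Delta_t=\bar D_t(b^0).
\]
Then $\bar R_t(b,h)=Q_t^b(h,m_t)$. Expanding $m_t$ gives the exact identities
\[
\bar S(b^0,h)=0,\qquad\bar W_{kt}(b^0)=a_{kt}\Delta_t.
\]
If $b_j^0$ is replaced by $g_j$ in $\bar R_t(b^0,h)$, only the term $a_{jt}b_j^0$ of $m_t$ contributes. Exchanging two columns, we obtain
\[
J(h,g):=-\partial\bar S(b^0,h)[g]=\frac1{TI}\sum_{(s,t)\in\mathcal P}\sum_{k,j=1}^p\bar W_{ks}(z)a_{jt}Q_t^{b^0}(h_k,g_j).
\]
By (A2), $|\bar S(b,h)|\le C_1\|h\|\prod_j\|b_j\|$. Multilinearity therefore gives, for $b\in\mathcal C$,
\begin{equation}\label{taylor}
\begin{aligned}
|\bar S(b,h)+J(h,b-b^0)|&\le C_1\|h\|\|b-b^0\|^2,\\
|\partial\bar S(b,h)[g]+J(h,g)|&\le C_1\|h\|\|g\|\|b-b^0\|.
\end{aligned}
\end{equation}
Write $\Xi(b,h)=S(b,h)-ES(b,h)$, where the expectation is taken with $b$ and $h$ fixed. Put $\|h\|_*=\min(\|h\|_\infty,L^{1/2}\|h\|)$.

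\begin{lemma}\label{deviation}
Let $h\in\mathcal S^p$.
\begin{itemize}
\item[(i)] If $\|b_j\|_\infty\le1$ for all $j$, then $\Var S(b,h)\le C\|h\|_*^2/T$.
\item[(ii)] If $b\in\mathcal B^p$, then $|ES(b,h)-\bar S(b,h)|\le C\eta\|h\|$.
\item[(iii)] The supremum $\zeta_T$ of $|S(b,h)-\bar S(b,h)|$ over $b\in\mathcal B^p$ and $\|h\|\le1$ satisfies $\zeta_T=O_p(\sqrt{K/T}+\eta)=o_p(K^{-1/2})$.
\end{itemize}
\end{lemma}

\begin{proof}
Expand both determinants in $W_{ks}(z)R_t(b,h_k)$. This gives boundedly many products of multiples of factors, at times at least $L$ apart. Exactly one factor contains $h_k$, at some time $t'\le t$. Errors enter only at the times $s>t$.

(i) Conditioning on $\mathcal F_s$ and then on $\mathcal F_t$ bounds the second moment of each product by $CEh_k^2(X_{t'})$. By Lemma \ref{transport} and \eqref{sizes}, this is at most $C(1+K^{3/2}\delta)\|h\|^2\le C\|h\|^2$. For each fixed value of $s-t$, Lemma \ref{mixing}(ii) bounds the variance of the sum over $t$ by $CT\|h\|_*^2$. There are at most $I$ such values, and Minkowski's inequality gives (i).

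(ii) By Lemma \ref{mixing}(i), each expectation factorizes with error at most $Ce^{-L/(2C_0)}K^{1/2}\|h\|$. By Lemma \ref{transport}, replacing the expectation of a factor by its $P_t$ or $P_s$ integral costs $CK\delta\|h\|$ for the factor containing $h_k$, and $CK^{1/2}\delta$ for any other. These integrals are $O(\|h\|)$ and $O(1)$ respectively. Now use \eqref{sizes}.

(iii) Let $B_{kl}$ denote $B_l$ placed in coordinate $k$. We have
\[
\sup_{\|h\|\le1}\Xi(b,h)^2\le CK\sum_{k,l}\Xi(b,B_{kl})^2.
\]
By (i), \eqref{signs} and Lemma \ref{uniform}, the supremum of the last sum over $\mathcal B^p$ has expectation $O(1/T)$. Combine this with (ii) and \eqref{sizes}.
\end{proof}

\begin{lemma}\label{jacobian}
If $\epsilon$ is small enough, then $\Delta_t\ge c_1$ and $J(h,h)\ge c_1\|h\|^2$ for $h\in V$. For bounded $\phi=(\phi_1,\dots,\phi_p)$, let $h^\phi\in V$ solve $J(h^\phi,g)=\langle\phi,g\rangle$ for all $g\in V$. Then $\|h^\phi\|\le C\|\phi\|$ and $\|h^\phi\|_\infty\le C\|\phi\|_\infty$.
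\end{lemma}

\begin{proof}
The entries of $\mathbf z$ are orthonormal on the cube, so $\bar D_t(z)\ge C_0^{-p-1}$. Replacing $b^0$ by $z$ gives
\begin{gather*}
|\Delta_t-\bar D_t(z)|+|\bar W_{kt}(z)-a_{kt}\bar D_t(z)|\le C_1\epsilon,\\
|Q_t^{b^0}(h_k,g_j)-Q_t^z(h_k,g_j)|\le C_1\epsilon\|h_k\|\|g_j\|.
\end{gather*}
The first claim follows. Next replace $P_s$ and $P_t$ by $P_{nI}$ within $\mathcal I_n$. For splines of unit norm, Lemma \ref{transport} shows that each matrix entry changes by at most $CK^{3/2}(I/T)^\gamma\le CLK^{-1/2}=o(1)$.

The form $Q_{nI}^z$ is symmetric, and $\mathcal P$ contains all but $O(IL)$ of the pairs $s>t$ in $\mathcal I_n$. With $\bar h_n=\sum_kw_k\bar\alpha_{kn}h_k$, it follows that
\[
J(h,h)\ge\frac I{2T}\sum_n\bar D_{nI}(z)Q_{nI}^z(\bar h_n,\bar h_n)-(C_1\epsilon+o(1))\|h\|^2.
\]
For $h\in V$, the Schur complement formula and (A2) give
\[
Q_{nI}^z(\bar h_n,\bar h_n)=\bar D_{nI}(z)\min_{c\in\mathbb R^{p+1}}P_{nI}(\bar h_n-c^\top\mathbf z)^2\ge C_0^{-p-2}\sum_kw_k^2\bar\alpha_{kn}^2\|h_k\|^2.
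\]
Assumption (A6) now yields $J(h,h)\ge c_1\|h\|^2$. In particular, $h^\phi$ exists, depends linearly on $\phi$, and satisfies the $L_2$ bound.

For the uniform bound, consider
\[
J_0(h,g)=\frac1{TI}\sum_{(s,t)\in\mathcal P}\sum_k\bar W_{ks}(z)a_{kt}\Delta_tP_t(h_kg_k)=\sum_k\int_0^1h_kg_k\varpi_k,
\]
where the functions $\varpi_k$ are bounded. The same replacements give, for all $h\in\mathcal S^p$,
\begin{align*}
J_0(h,h)&\ge\frac I{2T}\sum_{n,k}\bar D_{nI}(z)^2w_k^2\bar\alpha_{kn}^2P_{nI}h_k^2-(C_1\epsilon+o(1))\|h\|^2\\
&\ge c_1\|h\|^2.
\end{align*}
Every term of $J-J_0$ contains either $P_t(h_kg_j)$ with $k\ne j$, or separate integrals of $h_k$ and $g_j$ against bounded functions. Hence $|(J-J_0)(h,g)|\le C\|h\|_1\|g\|_1$. Using \eqref{circ}, we obtain for all $g\in\mathcal S^p$
\[
|J_0(h^\phi,g)|\le|\langle\phi,g^\circ\rangle|+C\|h^\phi\|\|g\|_1\le C\|\phi\|_\infty\|g\|_1.
\]

Take $g=B_{kl}$. The B-spline coefficient vector $\mathbf c$ of $h_k^\phi$ then satisfies $|A\mathbf c|_\infty\le C\|\phi\|_\infty$, where $A=(K\int B_lB_{l'}\varpi_k)_{l,l'}$. This matrix is symmetric and banded, with spectrum in a fixed interval $[c,\bar c]$. We finish with the usual argument for banded inverses \cite{dms}. In the series $A^{-1}=\bar c^{-1}\sum_{n\ge0}(\mathrm{Id}-A/\bar c)^n$, the $n$th term has $O(n+1)$ nonzero entries in each row, each at most $(1-c/\bar c)^n$ in modulus. So $A^{-1}$ has bounded absolute row sums, and $\|h_k^\phi\|_\infty\le|\mathbf c|_\infty\le C\|\phi\|_\infty$.
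\end{proof}

\begin{lemma}\label{main}
We have $\|\hat b-b^0\|^2=O_p(\eta)$ and $P(\hat b\in\mathcal B^p)\to1$. Let $\phi_1,\phi_2,\dots$ be finitely many deterministic bounded vector functions. Suppose that $\|\sum c_l\phi_l\|\le A_2|c|$ for all vectors $c$, and that $\|\sum\xi_l\phi_l\|_*\le A_*$ for all signs $\xi_l$. Then
\[
\sum_l\langle\phi_l,\hat b-b^0\rangle^2=O_p(A_*^2/T+A_2^2\eta^2).
\]
\end{lemma}

\begin{proof}
Write $\hat J_b(h,g)=-\partial S(b,h)[g]$. Note that $\mathcal C\subset\mathcal B^p$, and that each $g_j\in\mathcal S$ is $K^{1/2}\|g_j\|$ times an element of $\mathcal B$. By \eqref{taylor}, for $b\in\mathcal C$ and $h,g\in V$,
\[
|(\hat J_b-J)(h,g)|\le(pK^{1/2}\zeta_T+C_1\epsilon)\|h\|\|g\|.
\]
So, for small $\epsilon$ and with probability tending to one, $\hat J_b(h,h)\ge c_1\|h\|^2$ for all such $b$ and $h$. By the definition of $\mathcal N$,
\begin{align*}
\hat J_b(h,\mathcal N(b)-b^*)={}&(\hat J_b-J)(h,b-b^*)+J(h,b^0-b^*)\\
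&+\{\bar S(b,h)+J(h,b-b^0)\}+(S-\bar S)(b,h).
\end{align*}
By \eqref{taylor}, the term in braces is at most $C_1\epsilon(\|b-b^*\|+C\eta)\|h\|$ in modulus. Take $h=\mathcal N(b)-b^*$. For small $\epsilon$, with probability tending to one,
\[
\|\mathcal N(b)-b^*\|\le\tfrac12\|b-b^*\|+C(\eta+\zeta_T)\qquad\text{for all }b\in\mathcal C.
\]
Projection onto $\mathcal C$ does not increase the distance to $b^*$, and $2^{-L}=o(\eta)$. Thus both $\check b$ and $\hat b$ are within $O_p(\sqrt{K/T}+\eta)=o_p(K^{-1/2})$ of $b^0$. By \eqref{sizes}, their squared errors are $O_p(\eta)$. With probability tending to one, the components of $g=\hat b-\check b$ and of $\hat b$ lie in $\mathcal B$.

The last Newton equation reads $\sum_{j=0}^pS(b^{[j]},h)=0$. Here $b^{[0]}=\check b$, and $b^{[j]}$ is $\check b$ with its $j$th component replaced by $g_j$. All these points lie in $\mathcal B^p$. By \eqref{taylor} and Lemma \ref{deviation}(ii),
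\[
J(h,\hat b-b^*)=\sum_{j=0}^p\Xi(b^{[j]},h)+\varrho(h),\qquad h\in V,
\]
where $\varrho$ is a linear functional of norm $O_p(\eta)$. For $h=h^{\phi_l}$ the left side equals $\langle\phi_l,\hat b-b^*\rangle$. Lemma \ref{jacobian} gives $\sum_l\varrho(h^{\phi_l})^2=O_p(A_2^2\eta^2)$ and $\|\sum\xi_lh^{\phi_l}\|_*\le CA_*$. By \eqref{signs} and Lemmas \ref{deviation}(i) and \ref{uniform},
\[
E\sup_{b\in\mathcal B^p}\sum_l\Xi(b,h^{\phi_l})^2\le CA_*^2/T.
\]
Finally, $\sum_l\langle\phi_l,b^*-b^0\rangle^2\le CA_2^2\eta^2$.
\end{proof}

\begin{lemma}\label{time}
Let finitely many deterministic sequences $(\varphi_{lt})_{t\in\mathcal T}$ satisfy $\max_t\sum_l|\varphi_{lt}|\le A$ and $T^{-1}\sum_t(\sum_lc_l\varphi_{lt})^2\le C|c|^2$ for all $c$. If $y_t=W_{kt}(\hat b)-a_{kt}\Delta_t$ or $y_t=D_t(\hat b)-\Delta_t$, then
\[
\sum_l\Big(\frac1T\sum_{t\in\mathcal T}\varphi_{lt}y_t\Big)^2=O_p(A^2/T+\eta^2).
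\]
\end{lemma}

\begin{proof}
We treat $W_{kt}$; the argument for $D_t$ is identical. Exactly as in Lemma \ref{deviation}(ii), $|EW_{kt}(b)-\bar W_{kt}(b)|\le C\eta$ on $\mathcal B^p$. Expanding the multilinear form $\bar W_{kt}$ at $b^0$ and using Lemma \ref{main}, we get
\[
y_t=\{W_{kt}(b)-EW_{kt}(b)\}\big|_{b=\hat b}+\langle\chi_t,\hat b-b^0\rangle+O_p(\eta)
\]
uniformly in $t$. The gradients $\chi_t$ are deterministic and uniformly bounded, because $\mathbf zf_t$ is bounded.

The first term contributes $O_p(A^2/T)$, by \eqref{signs} and Lemmas \ref{mixing}(ii) and \ref{uniform}. The third contributes $O_p(\eta^2)$, by the second hypothesis and duality. For the middle term, apply Lemma \ref{main} to $\phi_l=T^{-1}\sum_t\varphi_{lt}\chi_t$, for which $A_2\le C$ and $A_*\le CA$.
\end{proof}

The space $\mathcal U_q(M)$ has an orthonormal basis of rescaled Legendre polynomials $\varphi_l$ with $\sum_l|\varphi_l|\le C\sqrt M$. We also use the elementary inequality
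\begin{equation}\label{normalize}
\big\|g/\|g\|-h/\|h\|\big\|\le2\|g-h\|/\|h\|.
\end{equation}

\noindent\textbf{Proof for Theorem \ref{alpha}.}
Put $M=M_{k,C}$. For $a\in\mathcal U_{2q}(M)$, the supremum and the total variation of $a^2$ are at most $CM\|a\|^2$. Hence $\|a\|_T^2=\{1+O(ML/T)\}\|a\|^2$ on this space. Lemma \ref{time} therefore gives
\[
[W_{kt}(\hat b)-a_{kt}\Delta_t]_q+[D_t(\hat b)-\Delta_t]_{2q}=O_p(\sqrt{M/T}+\eta).
\]
If $a$ is feasible and $\varphi\in\mathcal U_q(M)$, then $a\varphi\in\mathcal U_{2q}(M)$ and $\|a\varphi\|\le\Lambda\|\varphi\|$. Thus
\[
[(D_t(\hat b)-\Delta_t)a(t/T)]_q\le\Lambda[D_t(\hat b)-\Delta_t]_{2q}.
\]
Since $\Lambda\ge2C_0^2$, there is a feasible $a^*$ with $\|a_k-a^*\|+\|a_k-a^*\|_T\le C\rho_{k,C}$. Uniformly over feasible $a$, the criterion defining $\hat a_k$ consequently equals
\[
[\Delta_t(a^*-a)(t/T)]_q+O_p(\rho_{k,C}+\sqrt{M/T}+\eta).
\]
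The first term vanishes at $a^*$. Testing with $\varphi$ proportional to $a^*-a$ and using $\Delta_t\ge c_1$ shows that it is at least $c\|a^*-a\|$. Hence $\|\hat a_k-a_k\|=O_p(\rho_{k,C}+\sqrt{M/T}+\eta)$. For $k\ge1$, apply \eqref{normalize} with $\|a_k\|=w_k\ge(2C_0)^{-1}$. \qed

\medskip\noindent\textbf{Proof for Theorem \ref{beta}.}
Put $M=M_{k,A}$.

\textbf{Shape.} Apply Lemma \ref{main} to the Legendre basis placed in coordinate $k$, with $A_2=1$ and $A_*\le C\sqrt M$. This gives
\begin{equation}\label{shape}
\|\Pi_k\hat b_k-b_k^0\|^2=O_p(\rho_{k,A}^2+M/T+\eta^2).
\end{equation}
The first assertion follows from \eqref{normalize}.

\textbf{Scale.} Let $\pi_n=|E_n|/T$, and let $u_n^0$ be the average of $(a_{kt}\Delta_t,\Delta_t)$ over $E_n$. Recall that $\Delta_t\ge c_1$ and $|a_{kt}|\le\Lambda/2$. The function $F$ is bounded, and it has bounded derivatives of orders one and two in a neighborhood of fixed radius around each $u_n^0$. Thus, for all $u$,
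\[
|F(u)-F(u_n^0)-\nabla F(u_n^0)^\top(u-u_n^0)|\le C|u-u_n^0|^2.
\]
Lemma \ref{time} with $\varphi_{nt}=\pi_n^{-1/2}1(t\in E_n)$ gives
\[
\sum_n\pi_n|u_n-u_n^0|^2=O_p(T^{-1/2}+\eta^2).
\]
The same lemma, with a single bounded sequence for each of the two coordinates, gives
\[
\sum_n\pi_n\nabla F(u_n^0)^\top(u_n-u_n^0)=O_p(T^{-1/2}+\eta).
\]
Hence $\hat w_k^2=\sum_n\pi_nF(u_n^0)+O_p(T^{-1/2}+\eta)$.

Let $d=\min(d_k,1)$, and let $\tilde a_n$ be the average of $a_{kt}$ over $E_n$. On $E_n$ the oscillation of $a_{kt}$ is $O(T^{-d/2})$, and that of $\Delta_t$ is $O(T^{-\gamma/2})$ by Lemma \ref{transport}. Their empirical covariance is therefore $O(T^{-(d+\gamma)/2})$, and
\[
F(u_n^0)=\tilde a_n^2+O(T^{-(d+\gamma)/2})=\frac1{|E_n|}\sum_{t\in E_n}a_{kt}^2+O(T^{-d}+T^{-\gamma}).
\]
Moreover $\|a_k\|_T^2=w_k^2+O(T^{-d}+L/T)$ and $T^{-\gamma}\le\eta$. Since $w_k$ is bounded below,
\[
|\hat w_k-w_k|=O_p(T^{-d_k}+T^{-1/2}+\eta).
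\]
As $\hat w_k\le\Lambda$ and $\beta_k=w_kb_k^0$, this and \eqref{shape} prove the second assertion.

\textbf{Value at zero.} We have $(\Pi_kg)(0)=\langle\phi,g\rangle$, where $\phi=\sum_l\varphi_l(0)\varphi_l$ and $\|\phi\|^2\le CM$. Apply Lemma \ref{main} to this single function, with $A_2^2\le CM$ and $A_*^2\le CLM$. Together with the bound on $\hat w_k$, this proves the last assertion. \qed

\medskip\noindent\textbf{Proof for Theorem \ref{lower}.}
The sum of two lower rates is a lower rate, so we treat each term separately. Below, the $\varepsilon_t$ are independent standard normal variables, independent of everything else.

(i) Start from independent uniform covariates, $e_t=\varepsilon_t$, $\alpha_j=1$ and $\beta_j(x)=x-1/2$. The univariate rates follow from the classical argument \cite[Chapter 2]{tsybakov}; we check that it respects the normalizations.

Let $s$ be the smoothness of the target and $M=\lceil T^{1/(2s+1)}\rceil$. Take a smooth nonzero $\psi$ supported in $(0,1)$ and orthogonal to $1$ and $x$. For a sign vector $\omega$, add
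\[
cM^{-s}\sum_{l=1}^M\omega_l\psi(Mx-l+1)
\]
to $\alpha_k$ or to $\beta_k$. All perturbed functions have the same integral and the same norm, so normalization rescales them by a common factor. The Varshamov--Gilbert lemma supplies $2^{M/8}$ sign vectors at mutual Hamming distance at least $M/8$. The squared distances of their targets are of order $c^2M^{-2s}$, and the Kullback--Leibler divergences are at most $Cc^2M$. For small $c$, Fano's inequality gives the lower rate $M^{-2s}$.

For the term $T^{-2d_k}$, let $a(u)=1+cT^{-d_k}\sin^2(\pi Tu)$. This function has bounded H\"older norm of order $d_k$, equals one at every $t/T$, and satisfies $\|a\|-1\asymp T^{-d_k}$. The pairs $(1,\beta_k)$ and $(a/\|a\|,\|a\|\beta_k)$ generate the same law, which proves the claim.

(ii) Choose $j$ with $r_j=r_*$, and put
\[
n=\lceil T^{\gamma/(r_*+1)}\rceil,\quad\nu=n^{-r_*},\quad\psi(x)=\sin(2\pi nx_j),\quad m(x)=\sum_{i=1}^p\cos(2\pi x_i).
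\]
Define $v_t$ and $\tau_t$ according to the target.
\begin{itemize}
\item For $\theta_k$ and $\beta_k$, let $v_t(x)=\frac14\cos(4\pi x_k)$ and $\tau_t=1$.
\item For $\alpha_k$, let $v_t(x)=\frac14\cos(2\pi t/T)\cos(2\pi x_k)$. Let $\tau_t=1$ if $j\ne k$, and $\tau_t=1+\frac\nu4\cos(2\pi t/T)$ if $j=k$.
\end{itemize}
Set
\[
g_t=v_t+\tau_t\psi,\qquad f_t=1-2v_t\psi/\tau_t\in[1/3,5/3].
\]
Both $m$ and $m+\nu g_t$ have the product form in \eqref{model}. In the last case above, the $k$th product is $\tau_t\{\cos(2\pi x_k)+\nu\psi\}$. After normalization, their components satisfy the conditions of $\mathcal M$ for large $C_0$. Their targets are at distance at least $c\nu$, even allowing a change of sign.

We next compare the laws $f_t$ and $f_t(1\pm\nu g_t)$. Direct calculation gives
\[
f_tg_t=(\tau_t-2v_t^2/\tau_t)\psi+v_t\cos(4\pi nx_j).
\]
As functions of $x_j$, both $f_t-1$ and $f_tg_t$ are sums of boundedly many sinusoids with bounded amplitudes and integer frequencies at least $n-4$. They integrate to zero in $x_j$, and their primitives are $O(1/n)$. Hence $f_t$ and $f_t(1\pm\nu g_t)$ are densities, bounded below, under which the coordinates other than $x_j$ are uniform. Their conditional distribution functions in $x_j$ differ by $O(\nu/n)$. Coupling the conditional quantiles gives
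\[
\mathcal W(f_t(1\pm\nu g_t),f_t)\le C\nu/n\le CT^{-\gamma}.
\]
The same coupling gives $\mathcal W(f_s,f_t)\le C|s-t|/T$.

Now, independently over $t$, draw a uniform sign $\omega_t$, draw $X_t$ from $f_t(1+\omega_t\nu g_t)$, and set
\[
Y_t=\omega_t+m(X_t)+\varepsilon_t.
\]
Conditionally on $\omega$, this is a model $P^\omega$ in $\mathcal M$. Its trend is a step function with values $\omega_t$, and its products sum to $m$.

Unconditionally, $X_t\sim f_t$ and $E(\omega_t|X_t)=\nu g_t(X_t)$. So the unconditional law $\bar P$ is also a model in $\mathcal M$. It has zero trend, regression function $m+\nu g_t$, and errors $\omega_t-\nu g_t(X_t)+\varepsilon_t$.

For any estimator, let $A$ be the event that it lies at distance less than $c\nu/2$ from the target of $\bar P$, up to sign. Since $\bar P(A)=E_\omega P^\omega(A)$, either $\bar P(A^c)\ge1/2$ or $P^\omega(A)\ge1/2$ for some $\omega$. In either case, under some model in $\mathcal M$, the error is at least $c\nu/2$ with probability at least $1/2$. Finally, $\nu^2\asymp T^{-2\gamma r_*/(r_*+1)}$. \qed

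\medskip\noindent\textbf{Proof for Theorem \ref{ident}.}
Riemann integrability gives $\rho_{k,C}\to0$, and (A5) gives $\rho_{k,A}\to0$. By Theorems \ref{alpha} and \ref{beta}, the two distances in Section 3 converge in probability to the corresponding distances for $\alpha_k$ and $\theta_k$. A positive limit is therefore detected with probability tending to one.

If $\beta_k$ is linear, then $\rho_{k,A}=0$. If $\alpha_k$ is constant almost everywhere, we adopt the convention that its constant version appears in \eqref{model}, so that $\rho_{k,C}=0$. In each case the corresponding distance is $O_p(\sqrt{M/T}+\eta)=o_p(\lambda_T)$. \qed

\end{document}
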